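# The Price of Independent $p$-values in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs convert correlated regression statistics into $p$-values that satisfy the independence assumption of the Benjamini–Hochberg procedure, at a cost in power. We determine how much of this cost is unavoidable by optimizing over all constructions of exactly independent $p$-values. For Gaussian statistics with any known correlation matrix, we find the exact region of exponential rates at which such $p$-values can tend to zero. Independence is free precisely when no two signals are positively correlated after their signs are aligned. In sparse high-dimensional problems with arbitrary correlation, knockoffs built after a screening step are optimal up to a constant factor in signal strength, whereas knockoffs fixed in advance can lose an unbounded factor. Under sparse correlation, we give a necessary and sufficient condition for reaching the sharp boundary of an orthogonal design. We reach it by adding Ising noise in place of Gaussian noise. The constructions are exactly valid for Gaussian random designs of any dimension, and the high-dimensional limits carry over to weak signals in that setting.

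*Keywords:* Bahadur efficiency, Benjamini–Hochberg procedure, false discovery rate, knockoffs, multiple testing, whitening.

## 1 Introduction

### 1.1 Overview

The procedure of Benjamini and Hochberg (1995), abbreviated BH, controls the false discovery rate (FDR) when every null $p$-value is uniform and independent of all the other $p$-values. Regression statistics rarely have this property. The assumption cannot simply be dropped: BH can exceed its nominal level for correlated two-sided Gaussian tests (Dobriban, 2026), and no universal constant bounds the inflation (Lei, 2026).

One remedy changes the procedure (Benjamini and Yekutieli, 2001; Fithian and Lei, 2022). Another changes the $p$-values so that they become independent, which also makes available every other method that relies on the same assumption. This paper determines the limits of the second remedy.

### 1.2 Independent $p$-values in regression

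Sarkar and Tang (2022) used the knockoffs of Barber and Candès (2015) to build an estimator with independent coordinates and applied BH to it. Biswas and Ramdas (2026) refined their two-step method with $e$-values. Chang, Li, Tang and Zhu (2025), the starting point of this paper, carried the approach to high dimensions. They debias a Lasso fitted with the model-X knockoffs of Candès et al. (2018) and obtain asymptotically independent statistics when the sparsity is $o\{n^{1/2}(\log d)^{-3/2}\}$. They point out that these statistics can have inflated variances.

Li and Fithian (2021) showed that fixed-design knockoffs amount to *whitening*, that is, adding Gaussian noise until the covariance is diagonal. They proved that for some designs every knockoff filter is nearly powerless. Their argument bounds the added noise, so it does not cover other constructions. Other constructions exist in special models, such as the masking scheme of Bates et al. (2020) for genetic trios. We know of no earlier characterization of what independent $p$-values can achieve under a given correlation matrix.

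### 1.3 Motivation, the framework, and our contributions

Is the loss of power caused by knockoffs, or by independence itself? We allow every randomized map from data to $p$-values, with no monotonicity or symmetry requirement, and obtain four results.

1. A finite-sample inequality bounds the joint evidence in any independent $p$-values (Theorem 1).
2. For every correlation matrix and every alternative, the attainable exponential rates form an explicit convex region (Theorem 2).
3. In high dimensions, under arbitrary correlation, the best power is determined up to constants by the cost of whitening the *signal coordinates alone*. A data-driven rule attains it (Theorem 3).
4. Under sparse correlation, the boundary $\sqrt{2\log(d/s)}$ for $s$ signals is attainable if and only if the positive sign-aligned correlation among the signals vanishes on average (Theorem 4).

Theorem 5 transfers the constructions and the high-dimensional limits to random designs with $d>n$.

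### 1.4 Notation and organization

We write $[d]=\{1,\dots,d\}$, $x_+=\max(x,0)$ and $b(J)=\sum_{j\in J}b_j$. The subscript $-j$ removes coordinate $j$. The Euclidean norm is $|\cdot|_2$. Given a positive definite matrix $R$, put
$$\|x\|=(x^\top Rx)^{1/2},\qquad \|g\|_*=(g^\top R^{-1}g)^{1/2}.$$
These norms are dual. We identify $\mathbb R^T$ with the vectors supported on $T$. The map $\pi_j$ sets coordinate $j$ to zero and acts on measures by push-forward.

Section 2 gives the constructions, Section 3 the main results, Section 4 examples, and Section 5 a discussion. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Setting and background

Consider the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n)\ \text{independent of }X\in\mathbb R^{n\times d}.\tag{1}$$
For a fixed design of full column rank and known $\sigma$, the standardized least squares estimator is sufficient and satisfies
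$$Z\sim N(\mu,R),\tag{2}$$
where $R$ is a known positive definite correlation matrix. We work with (2) until Section 3.3. The hypotheses are $H_j:\mu_j=0$. Let $S$ be the support of $\mu$, and let $s=|S|$.

**Definition 1.** An *independent rule* is a randomized map from $Z$ to $(P_1,\dots,P_d)\in[0,1]^d$ such that, for every $\mu$ and every $j$ with $\mu_j=0$, $P_j$ is uniform and independent of $P_{-j}$.

BH at level $\alpha$ rejects the $k$ smallest $p$-values, where $k$ is the largest index with $P_{(k)}\le \alpha k/d$. For an independent rule its FDR is exactly $\alpha(d-s)/d$ (Benjamini and Yekutieli, 2001). Its power $\Psi$ is the expected fraction of $S$ that it rejects.

Whitening chooses a diagonal $\Delta\succeq R$, adds $N(0,\Delta-R)$ noise to $Z$, and tests each coordinate. For $B\subseteq[d]$, let $\Delta(B)$ be the diagonal matrix of smallest determinant with $\Delta(B)\succeq R_{BB}$. Its entries satisfy $\Delta_j(B)\ge1$. This is a convex program in $\Delta^{-1}$, related to the entropy criterion of Gimenez and Zou (2019).

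### 2.2 Two constructions

Both constructions begin with Gaussian data splitting (Rasines and Young, 2023). Draw $Z'\sim N(0,R)$ independently of $Z$ and, for $a>0$, put
$$Z^{(1)}=Z+aZ',\qquad Z^{(2)}=Z-Z'/a.\tag{3}$$
These vectors are independent, with mean $\mu$ and covariances $(1+a^2)R$ and $(1+a^{-2})R$.

**Algorithm 1 (screened whitening).**

- **Step 1.** Use (3) with $a=1$. For a threshold $\lambda$, let $B=\{j:|Z^{(1)}_j|\ge\lambda\}$.
- **Step 2.** Add independent $N(0,2\Delta(B)-2R_{BB})$ noise to $Z^{(2)}_B$, obtaining $\tilde Z$.
- **Step 3.** For $j\in B$, let $P_j=2\Phi\big(-|\tilde Z_j|/\sqrt{2\Delta_j(B)}\big)$. Draw the remaining $P_j$ independently and uniformly.

Screening before constructing knockoffs is due to Barber and Candès (2019). Li and Fithian (2021) noted that an analyst who knew $S$ could ignore the nulls when whitening. What is new about Algorithm 1 is its optimality among all independent rules.

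**Algorithm 2 (Ising noise).**

- **Step 1.** Use (3). Put $c=Z^{(1)}$, $v=1+a^{-2}$, and
$$\Gamma_{jk}=c_jR_{jk}c_k/v,\qquad h_j=a+\tfrac12\Gamma_{jj}+\sum_{k\ne j}(\Gamma_{jk})_+ .$$
- **Step 2.** Given $c$, and independently of $Z^{(2)}$, draw $\zeta\in\{0,1\}^d$ with probability proportional to $\exp(\tfrac12\zeta^\top\Gamma\zeta-h^\top\zeta)$. Put
$$W_j=Z^{(2)}_j+\sum_kR_{jk}c_k\zeta_k,\qquad w_j=\{1+\exp(c_jW_j/v-h_j)\}^{-1}.$$
- **Step 3.** Independently for each $j$, draw $P_j$ uniformly from $[0,w_j]$ if $\zeta_j=0$, and from $[w_j,1]$ if $\zeta_j=1$.

The interaction in the law of $\zeta$ cancels the interaction in the Gaussian likelihood, so the $\zeta_j$ are independent given $(c,W)$. Decoupling by auxiliary variables is familiar in Monte Carlo methods (Edwards and Sokal, 1988). Here it has the advantage that negative entries of $\Gamma$ need no compensation in $h$.

**Proposition 1.** *Algorithms 1 and 2 are independent rules for every $R$ and all values of their tuning parameters.*

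## 3 Theoretical guarantees

### 3.1 Overview

The exact limit is expressed through a finite game. Let
$$D(x)=\mu^\top x-\tfrac12x^\top Rx .$$
Play starts at $J=\emptyset$ and $x=0$. An opponent names indices one at a time, without repetition. When $j$ is named, it joins $J$ and the player fixes the value of $x_j$. This value may depend on the indices named so far and their order.

**Definition 2.** The region $\mathcal C(\mu)$ consists of the $b\in[0,\infty)^d$ for which the player has a strategy ensuring $D(x)\ge b(J)$ after every move.

A strategy is a finite list of real numbers, and the constraints are jointly convex in this list and $b$. Since $D$ has compact superlevel sets, $\mathcal C(\mu)$ is compact and convex.

The high-dimensional results concern sequences of problems and use the following conditions.

**Condition 1.** The level $\alpha\in(0,1)$ is fixed, $s\ge1$, and $L=\log(d/s)\to\infty$.

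**Condition 2.** For constants $q\in(0,1)$ and $M$, $\max_j\sum_k|R_{jk}|^q\le M$.

Condition 1 says that signals are sparse. In regression, $R$ is the standardized precision matrix, so Condition 2 is a sparse precision assumption like Condition 3 of Chang et al. (2025). We need Condition 2 only for Theorem 4.

### 3.2 Main results

For $g\in\mathbb R^d$, let $J(g)$ be the set of $j$ such that $\mu_j$ lies in the closed interval between $0$ and $g_j$.

**Theorem 1.** *For every independent rule, all $\mu,g\in\mathbb R^d$, every $T\subseteq J(g)$ and every $b\ge0$,*
$$\mathbb P_\mu\big(P_j\le e^{-b_j}\text{ for all }j\in T\big)\le\exp\Big\{-\tfrac12\big(\sqrt{2b(T)}-\|g\|_*\big)_+^2\Big\}.\tag{4}$$

For $g=\mu$, this is a Neyman–Pearson bound. The content of the theorem is that $\mu$ can be replaced by any coordinatewise larger vector, whose norm may be far smaller; see Example 1. The next theorem gives the exact rates, in the sense of Bahadur (1967).

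**Theorem 2.** *Fix $d$ and $R$, let $Z\sim N(\sqrt n\,\mu,R)$, and let $n\to\infty$.*

*(i) Let $\mathcal M\subset\mathbb R^d$ be compact, possibly a single point, and let $\mu\mapsto b(\mu)\in\mathcal C(\mu)$ be continuous on $\mathcal M$. For every $\epsilon>0$ there is one sequence of independent rules such that, uniformly over $\mu\in\mathcal M$,*
$$\mathbb P\big(P_j\le e^{-n\{b_j(\mu)-\epsilon\}}\text{ for all }j\big)\to1 .$$

*(ii) If $b\in[0,\infty)^d\setminus\mathcal C(\mu)$, then for every sequence of independent rules, $\mathbb P(P_j\le e^{-nb_j}\text{ for all }j)$ tends to zero exponentially fast.*

The usual dependent $z$-tests have rates $\mu_j^2/2$.

**Corollary 1.** *(i) The vector $(\mu_j^2/2)_{j\in[d]}$ belongs to $\mathcal C(\mu)$ if and only if $\mu_jR_{jk}\mu_k\le0$ for all $j\ne k$.*

*(ii) Let $\mathcal A(\mu)=\{b\ge0:\ b(J(g))\le\|g\|_*^2/2\text{ for all }g\}$. Then $\tfrac14\mathcal A(\mu)\subseteq\mathcal C(\mu)\subseteq\mathcal A(\mu)$.*

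Whitening attains the rates $\mu_j^2/2$ only if $R_{SS}=I$, even when $S$ is known. By part (i), it is not optimal in general. We next show that it is optimal up to constants once it is confined to the signals. Define
$$F(t)=\frac1s\,\#\Big\{j\in S:\ |\mu_j|\ge t\sqrt{\Delta_j(S)L}\Big\}.$$

**Theorem 3.** *Let Condition 1 hold, with $R$ and $\mu$ otherwise arbitrary, and fix $\eta>0$.*

*(i) Every sequence of independent rules has $\Psi\le F(\eta)+7\eta^2+o(1)$.*

*(ii) If $2\sqrt L\le\lambda\le A\sqrt L$ for a constant $A<1/\eta$, then Algorithm 1 has $\Psi\ge F(1/\eta)-16\eta^2-o(1)$.*

**Remark 1.** The rule in (i) may be designed with knowledge of $\mu$. Whatever power it has at $\mu$, Algorithm 1 has at least that power at $\mu/\eta^2$, less $23\eta^2+o(1)$. These constants do not depend on $R$. If $s\le d^{1-\delta}$ for a fixed $\delta>0$, one can take $\lambda=2\sqrt{\log d}$.

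For independent statistics, the power of BH changes from zero to one at $|\mu_j|=\sqrt{2L}$ (Arias-Castro and Chen, 2017). The next theorem determines when this boundary can be retained.

**Theorem 4.** *Let Conditions 1 and 2 hold, and fix $\epsilon\in(0,1)$. In Algorithm 2, take $a\to\infty$ with $a=o(\sqrt L)$.*

*(i) If $\max_j|\mu_j|=O(\sqrt L)$, then Algorithm 2 has*
$$\Psi\ge\frac1s\,\#\Big\{j\in S:\ \tfrac12\mu_j^2-\sum_{k\ne j}(\mu_jR_{jk}\mu_k)_+\ge(1+\epsilon)L\Big\}-o(1).$$

*(ii) Every sequence of independent rules has $\Psi\le s^{-1}\#\{j\in S:\mu_j^2/2\ge(1-\epsilon)L\}+o(1)$.*

*(iii) Let $\mu=\sqrt{2rL}\,\gamma$ with $\gamma\in\{-1,0,1\}^d$, and put*
$$\omega=\frac1s\sum_{j\ne k}(\gamma_jR_{jk}\gamma_k)_+ .$$
*If $\omega\to0$, then Algorithm 2 has $\Psi\to1$ for every fixed $r>1$. Otherwise there is an $r>1$ for which no sequence of independent rules has $\Psi\to1$.*

**Remark 2.** For a uniformly random support and arbitrary signs, $\mathbb E\omega\le Ms/d\to0$. Under Condition 2, independence is therefore asymptotically free for almost all supports.

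**Remark 3.** The two-step method of Sarkar and Tang (2022) rejects a subset of what BH at level $\sqrt\alpha$ rejects on the whitened $p$-values. In model (2), the upper bounds in Theorems 3 and 4 apply to it as well.

### 3.3 Further development for random designs

Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ known and positive definite, and with $n$ and $d$ arbitrary. Let $\Lambda$ be diagonal with $\Lambda_{jj}^2=(\Sigma^{-1})_{jj}$, and define
$$R=\Lambda^{-1}\Sigma^{-1}\Lambda^{-1},\qquad Z=\Lambda^{-1}\Sigma^{-1}X^\top\frac{y}{|y|_2},\qquad \mu=\frac{\sqrt n}{\sigma}\Lambda^{-1}\beta .\tag{5}$$
If $y=0$, replace $y/|y|_2$ by a fixed unit vector.

**Theorem 5.** *(i) Suppose only that $y$ given $X$ has a density with respect to a fixed $\sigma$-finite measure. Apply any independent rule to the vector $Z$ in (5). Whenever $y$ is conditionally independent of column $X_j$ given $X_{-j}$, the $p$-value $P_j$ is exactly uniform and independent of $P_{-j}$.*

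*(ii) In model (1), if $n\to\infty$ and $\beta^\top\Sigma\beta=o(\sigma^2)$, then the guarantees for Algorithms 1 and 2 in Theorems 3 and 4 remain valid.*

*(iii) In model (1), let $P$ be any randomized function of $(X,y)$ having the property in Definition 1 for every $\beta$. Let $0<\epsilon<1$, $T\subseteq S\cap J(g)$ and $s+b(T)\le\epsilon^2n/8$. Then (4) holds with $(1+\epsilon)\|g\|_*$ in place of $\|g\|_*$ and with the right side multiplied by $3$. If $sL=o(n)$, all the upper bounds on power in Theorems 3 and 4 remain valid.*

If the eigenvalues of $\Sigma$ are bounded above and below and $\max_j|\mu_j|=O(\sqrt L)$, then $\beta^\top\Sigma\beta/\sigma^2=O(sL/n)$. In that case all of Theorem 4 holds in regression as soon as $s\log(d/s)=o(n)$.

## 4 Examples

**Example 1 (equal correlation).** Let $R_{jk}=\rho\in(0,1)$ for $j\ne k$, with $\rho$ fixed, and let the signals lie in $[m/2,m]$. The vector $g=m\mathbf 1$ has $\|g\|_*^2\le m^2/\rho$, although $\mu_S^\top R_{SS}^{-1}\mu_S$ can be of order $sm^2$. By (4), all the $p$-values together obey the bound for a single normal statistic with mean $m/\sqrt\rho$.

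Symmetry gives $\Delta_j(S)=1+(s-1)\rho$. By Theorem 3, every independent rule has $\Psi\to0$ if $m^2\ll sL$, and Algorithm 1 has $\Psi\to1$ if $m^2\gg sL$. In contrast, a fixed $\Delta\succeq R\succeq\rho\mathbf 1\mathbf 1^\top$ has $\sum_j\Delta_j^{-1}\le1/\rho$, so half its entries are at least $\rho d/2$. Of this variance inflation of order $d$, a factor $s$ is forced by independence and a factor $d/s$ is avoidable.

**Example 2 (autoregressive design).** Let $\Sigma_{jk}=\rho^{|j-k|}$ with $0<\rho<1$. Then $R$ is tridiagonal with negative neighboring entries, equal to $-\rho/(1+\rho^2)$ away from the ends. For coefficients of a common sign, $\omega=0$ for every support, and Algorithm 2 attains the boundary $\sqrt{2L}$.

Testing $\Delta\succeq R$ against a vector of alternating signs shows that whitening has average variance at least $(1+\rho)^2/(1+\rho^2)-o(1)$. This equals $1.69$ and $1.92$ at the values $\rho=0.4$ and $0.67$ used by Chang et al. (2025).

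**Example 3 (the order of play matters).** Let $R_{12}=R_{23}=1/4$, $R_{13}=-1/2$, $\mu=(4,10,10)$ and $b=(8,40.5,39.5)$. Open with $x_1=4$, $x_2=8$ or $x_3=8$, and afterwards maximize $D$ in each newly named coordinate. After one move, $D$ is $8$, $48$ or $48$. After two moves it is $48.5$ for the order $(1,2)$, $50$ for $(2,1)$, and $80$ otherwise. After three it is at least $90.5$. Hence $b\in\mathcal C(\mu)$.

No strategy that ignores the order wins. The sets $\{1\}$ and $\{1,2\}$ would force $x_2=9$, while $\{2,3\}$ would force $x_2=8$.

## 5 Discussion

The cost of knockoff-based $p$-values has three sources. Correlation with null variables can be removed, up to constants, by screening. Negative sign-aligned correlation among signals can be handled without loss by non-Gaussian noise. Positive sign-aligned correlation among signals imposes a loss on every construction.

Our upper bounds concern exact independence at all parameter values. They do not restrict statistics that are only approximately independent over a sparse class, or procedures that control the FDR without independence. For arbitrary $R$ in growing dimension, we have determined the required signal strength only up to constants. Algorithm 2 needs an exact Ising sample, and we make no claim about its running time. Finally, Theorem 5 assumes a known Gaussian design, whereas Chang et al. (2025) also treat sub-Gaussian designs with estimated covariance.

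---

# Supplementary Material

Section A proves the main results and states lemmas where they are needed. Section B proves the lemmas.

## A Proofs of the main results

### A.1 Proof of Proposition 1

It suffices to find a random element given which the $P_j$ are independent and the null ones are uniform. In Algorithm 1 we condition on $Z^{(1)}$, after which $\tilde Z\sim N(\mu_B,2\Delta(B))$.

In Algorithm 2, let $x=(c_j\zeta_j)_{j\in[d]}$, so that $\zeta^\top\Gamma\zeta=\|x\|^2/v$. Given $c$, the joint density of $(W,\zeta)$ is proportional to
$$\exp\Big(\frac{\|x\|^2}{2v}-h^\top\zeta-\frac{\|W-\mu-Rx\|_*^2}{2v}\Big)=\exp\Big(-\frac{\|W-\mu\|_*^2}{2v}\Big)\prod_j\exp\Big[\zeta_j\Big\{\frac{c_j(W_j-\mu_j)}v-h_j\Big\}\Big].$$
Given $(c,W)$, the $\zeta_j$ are therefore independent. If $\mu_j=0$, then $\zeta_j=0$ with conditional probability $w_j$, so $P_j$ is conditionally uniform. ∎

### A.2 Proof of Theorem 1

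The following lemma extracts a strategy for the game from any rule.

**Lemma 1.** *Let $R$ be positive definite and $b\ge0$. Let $p_J:\mathbb R^d\to(0,1]$, for $J\subseteq T$, satisfy:*

*(a) $f_J(\theta)=\log p_J(\theta)+\|\theta-\mu\|_*^2/2$ is convex;*

*(b) $p_J(\theta)\le e^{-b_j}p_{J\cup\{j\}}(\theta)$ whenever $j\in T\setminus J$ and $\theta_j=0$.*

*Put $\ell=-\log p_\emptyset(\mu)$. There are a vector $u$ and a strategy for the indices in $T$ such that every position $(J,x)$, including the initial one, satisfies*
$$b(J)+\tfrac12\|x-u\|^2\le\ell+\mu^\top x .\tag{S.1}$$

Let $E_J=\{P_k\le e^{-b_k}\text{ for all }k\in T\setminus J\}$ and $p_J(\theta)=\mathbb P_\theta(E_J)$. We may assume $p_\emptyset(\mu)>0$, and then all the $p_J$ are positive. We have
$$f_J(\theta)=\log\mathbb E_\mu\big[1_{E_J}\exp\{(\theta-\mu)^\top R^{-1}(Z-\mu)\}\big],$$
which is convex. Definition 1 gives (b) with equality. Thus Lemma 1 applies.

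Write $\mu_j=t_jg_j$ with $t_j\in[0,1]$ for $j\in T$. Relabel $T$ as $1,\dots,k$ so that $0=t_0\le t_1\le\dots\le t_k$, and let the opponent play in this order. Let $x^{(l)}$ be the position after $l$ moves, and put $z_l=g^\top x^{(l)}$ and $r_l=\|x^{(l)}-u\|$. Summation by parts gives
$$\mu^\top x^{(l)}=\sum_{i=1}^lt_i(z_i-z_{i-1})=\sum_{i=0}^{l-1}(t_{i+1}-t_i)(z_l-z_i).\tag{S.2}$$

Choose $m\in\{0,\dots,k\}$ minimizing $z_m$. At $l=m$ the right side of (S.2) is nonpositive, so (S.1) gives $r_m\le\sqrt{2\ell}$. At $l=k$ it is at most $z_k-z_m\le\|g\|_*(r_k+r_m)$. Applying (S.1) again,
$$b(T)\le\ell+\|g\|_*\sqrt{2\ell}+\|g\|_*r_k-\tfrac12r_k^2\le\tfrac12\big(\sqrt{2\ell}+\|g\|_*\big)^2 .$$
Solving for $\ell$ proves (4). ∎

### A.3 Proof of Theorem 2

**Part (ii).** Let $e^{-\ell_n}$ be the probability in question, and suppose that $\ell_n/n\to0$ along a subsequence. Apply Lemma 1 as in Section A.2, with $T=[d]$, mean $\sqrt n\mu$ and exponents $nb$. Divide the resulting strategy and the vector $u$ by $\sqrt n$. Every position then satisfies
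$$b(J)+\tfrac12\|x-u_n\|^2\le\ell_n/n+\mu^\top x .$$
The initial position gives $u_n\to0$, and the other inequalities then bound the strategies. A subsequential limit satisfies $D(x)\ge b(J)$ at every position. This contradicts $b\notin\mathcal C(\mu)$.

**Part (i).** We need two further lemmas.

**Lemma 2.** *Put $\xi=R^{-1}Z$. A rule is independent if and only if, under $\mu=0$, each $P_j$ is uniform and independent of $(\xi_{-j},P_{-j})$.*

**Lemma 3.** *Let $O$ be open and convex in $\mathbb R^T$, and let $K\subseteq T$. For $j\in K$, let $m_j$ be a finitely supported signed measure on $\pi_jO$. Suppose that $\pi_km_j=\pi_jm_k$ for all $j,k\in K$. Then some finitely supported signed measure $\chi$ on $O$ has $\pi_j\chi=m_j$ for all $j\in K$.*

Lemma 2 says that the law of $\xi_{-j}$ given $P$ does not depend on $P_j$. This is the no-signalling condition studied by Popescu and Rohrlich (1994). Lemma 3 is an elementary discrete analogue of the Ehrenpreis–Malgrange solvability theorem on convex domains.

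The proof has three steps. We first turn a winning strategy into measures satisfying the no-signalling condition, then turn these into a rule, and finally remove the dependence on $\mu$.

**Step 1.** Fix $\mu$. Take an element of $\mathcal C(\mu)$, multiply it by $1-\epsilon$ with $0<\epsilon<1$, and call the result $b$. Let $T_0$ be the support of $b$. All index sets in Steps 1 and 2 are subsets of $T_0$. The winning strategy gives $D(x)>b(J)$ for nonempty $J$.

Put $O_\emptyset=\{0\}$. For nonempty $T$, define by downward induction
$$O_T=\{x\in\mathbb R^T:D(x)>b(T)\}\cap\bigcap_{j\in T_0\setminus T}\pi_jO_{T\cup\{j\}} .$$
Each $O_T$ is convex and open in $\mathbb R^T$. By the same induction, it contains every position that the strategy reaches with $J=T$. Hence $O_{T\setminus\{j\}}\subseteq\pi_jO_T$ for all $j\in T$, including when $|T|=1$.

We construct finitely supported signed measures $\chi^T_K$ on $O_T$, for $K\subseteq T$, by upward induction on $|T|$. Start with $\chi^\emptyset_\emptyset=\delta_0$. For nonempty $K$, use Lemma 3 to solve
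$$\pi_j\chi^T_K=\chi^{T\setminus\{j\}}_{K\setminus\{j\}},\qquad j\in K .\tag{S.3}$$
The compatibility condition holds because, for $j\ne k$, both of its sides equal $\chi^{T\setminus\{j,k\}}_{K\setminus\{j,k\}}$. Then set $\chi^T_\emptyset=\sum_{K\ne\emptyset}|\chi^T_K|$. Finally, define
$$\nu_J=\sum_{T\supseteq J}\ \sum_{K\subseteq J}\chi^T_K .$$
Each inner sum is nonnegative by the choice of $\chi^T_\emptyset$. For $j\notin J$,
$$\nu_{J\cup\{j\}}-\nu_J=\sum_{T\supseteq J,\ j\notin T}\ \sum_{K\subseteq J}\Big(\chi^{T\cup\{j\}}_{K\cup\{j\}}-\chi^T_K\Big).$$
Here $\pi_j\chi^T_K=\chi^T_K$, so (S.3) gives
$$\pi_j\nu_{J\cup\{j\}}=\pi_j\nu_J .\tag{S.4}$$
The measure $\nu_\emptyset$ has an atom of mass one at $0$. Every other atom $x$ of any $\nu_J$ satisfies $D(x)>b(J)$, and in particular $x\ne0$.

**Step 2.** Let $\varphi(\xi)\propto\exp(-\|\xi\|^2/2)$ be the density of $\xi$ under mean zero. For $\eta>0$, define
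$$U=\{\xi:|R\xi/\sqrt n-\mu|_2\le\eta\},\qquad w_j=e^{-nb_j},\qquad Q_J=\prod_{j\in J}(1-w_j)\prod_{j\in T_0\setminus J}w_j,$$
$$\psi_J(\xi)=\frac1{Q_\emptyset}\int(\varphi1_U)(\xi+\sqrt n\,x)\,\nu_J(dx).$$
If $\xi+\sqrt nx\in U$, then
$$\frac{Q_J}{Q_\emptyset}\,\frac{\varphi(\xi+\sqrt nx)}{\varphi(\xi)}\le\exp\big[-n\{D(x)-b(J)-\eta|x|_2\}\big].$$
Choose $\eta$ so small that, for each of the finitely many nonzero atoms, the expression in braces is positive and $|Rx|_2>2\eta$. These atoms contribute nothing to $\sum_JQ_J\psi_J$ on $U$, and an exponentially small multiple of $\varphi$ elsewhere. The atom at zero contributes $\varphi1_U$. For large $n$, therefore,
$$\psi=\varphi-\sum_JQ_J\psi_J\ge0 .$$

Given $\xi$, draw a set $J$ with probability $Q_J\{\psi_J(\xi)+\psi(\xi)\}/\varphi(\xi)$. These probabilities sum to one. Then draw the $P_j$ independently and uniformly from $[w_j,1]$ if $j\in J$, from $[0,w_j]$ if $j\in T_0\setminus J$, and from $[0,1]$ if $j\notin T_0$.

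By (S.4), $\int(\psi_J+\psi)\,d\xi_j$ is unchanged when $j$ is added to $J$. Under mean zero, the conditional probability that $j\notin J$, given $\xi_{-j}$ and $J\setminus\{j\}$, is thus $w_j$. By Lemma 2 the rule is independent. On $U$ it always selects $J=\emptyset$. Hence
$$|Z/\sqrt n-\mu|_2\le\eta\quad\text{implies}\quad P_j\le e^{-nb_j}\ \text{ for all }j.\tag{S.5}$$
The construction does not require $n$ to be an integer.

**Step 3.** Apply Steps 1 and 2 to $b(\mu')$ at each $\mu'\in\mathcal M$. Shrink the radius $\eta(\mu')$ so that $\max_j|b_j(\mu)-b_j(\mu')|\le\epsilon$ for $\mu\in\mathcal M$ within that radius of $\mu'$. Cover $\mathcal M$ by finitely many balls with centers $\mu'$ and radii $\eta(\mu')/3$.

Use (3) with $1+a^{-2}=(1-\epsilon)^{-1}$. Select the first center with $|Z^{(1)}/\sqrt n-\mu'|_2\le\eta(\mu')/2$. Apply its rule, with $(1-\epsilon)n$ in place of $n$, to $\sqrt{1-\epsilon}\,Z^{(2)}$. If there is no such center, output independent uniforms. Conditioning on $Z^{(1)}$ shows that this rule is independent.

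Both $Z^{(1)}/\sqrt n$ and $Z^{(2)}/\sqrt n$ converge to $\mu$ in probability, uniformly over $\mathcal M$. With probability tending to one, a center is selected, and both $\mu$ and $Z^{(2)}/\sqrt n$ lie within $\eta(\mu')$ of it. By (S.5), $-n^{-1}\log P_j\ge(1-\epsilon)^2\{b_j(\mu)-\epsilon\}$ for all $j$. Since $b(\cdot)$ is bounded and $\epsilon$ is arbitrary, part (i) follows. ∎

### A.4 Proof of Corollary 1

(i) Under the sign condition, the strategy $x_j=\mu_j$ gives $D(x)\ge\sum_{j\in J}\mu_j^2/2$. Conversely, suppose that $\mu_jR_{jk}\mu_k>0$ with $|\mu_j|\le|\mu_k|$. Naming $j$ first forces $x_j=\mu_j$. Naming $k$ next lets $D$ increase by at most $(\mu_k-R_{jk}\mu_j)^2/2<\mu_k^2/2$, so the player loses.

(ii) The second inclusion follows by combining Theorems 1 and 2(i). For the first, let $4b\in\mathcal A(\mu)$. Taking $g=0$ shows that $b_j=0$ off $S$. Play $x_j=2b_j/\mu_j$ on $S$ and $x_j=0$ elsewhere. At any position $(J,x)$, every $g$ with $\|g\|_*\le1$ satisfies
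$$g^\top x\le2\int_0^\infty b\big(J\cap J(g/t)\big)\,dt\le2\int_0^\infty\min\Big\{b(J),\frac1{8t^2}\Big\}\,dt=\sqrt{2b(J)} .$$
Thus $\|x\|^2\le2b(J)$, and $D(x)=2b(J)-\|x\|^2/2\ge b(J)$. ∎

### A.5 Proof of Theorem 3

Let $\Pi(t)=s^{-1}\sum_{j\in S}\mathbb P(P_j\le e^{-tL})$. We need Lemmas 4 and 5.

**Lemma 4.** *Under Condition 1, for every fixed $\epsilon\in(0,1)$, independent rules satisfy*
$$\Pi(1+\epsilon)-o(1)\le\Psi\le\Pi(1-\epsilon)+o(1).$$

**Lemma 5.** *For nonempty $B$, there is $Y\succeq0$ with $Y_{jj}=\Delta_j(B)$ and $\operatorname{tr}(R_{BB}^{-1}Y)=|B|$. Moreover, $\sum_{j\in B\cap S}\Delta_j(B)/\Delta_j(S)\le|B|$.*

(i) Take $Y$ from Lemma 5 with $B=S$. Independently of everything else, draw $g_S\sim N(0,\eta^2LY)$, and put $g=R_{\cdot S}R_{SS}^{-1}g_S$. Then $\mathbb E\|g\|_*^2=\eta^2Ls$. Each $j\in S$ with $|\mu_j|<\eta\sqrt{\Delta_j(S)L}$ lies in $J(g)$ with probability at least $\Phi(-1)>0.158$.

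Let $N$ count the $j\in S\cap J(g)$ with $P_j\le e^{-0.98L}$. Theorem 1, a union bound over subsets of $S$, and the inequality $(x-z)_+^2\ge x^2/2-z^2$ for $x,z\geq 0$ give
$$\mathbb P(N\ge k\mid g)\le2^s\exp\big(\|g\|_*^2/2-0.49kL\big),\qquad k>0 .$$
Integrating the minimum of this bound and one,
$$\mathbb EN\le\frac{s\log2+\eta^2Ls/2+1}{0.49L}=s\Big\{\frac{\eta^2}{0.98}+o(1)\Big\}.$$
Since $g$ is independent of $P$, we also have $\mathbb EN\ge0.158\,s\{\Pi(0.98)-F(\eta)\}$. Therefore
$$\Pi(0.98)\le F(\eta)+6.5\eta^2+o(1),\tag{S.6}$$
and Lemma 4 completes the proof.

(ii) A null index enters $B$ with probability at most $e^{-\lambda^2/4}\le s/d$, so $\mathbb E|B|\le2s$. An index counted by $F(1/\eta)$ has $|\mu_j|\ge\sqrt L/\eta$. Since $A<1/\eta$, it enters $B$ with probability tending to one, uniformly in $j$.

By Lemma 5, at most $8\eta^2|B|$ indices of $B\cap S$ have $\Delta_j(B)/\Delta_j(S)>1/(8\eta^2)$. Every other index of $B$ counted by $F(1/\eta)$ has $|\mu_j|/\sqrt{2\Delta_j(B)}\ge2\sqrt L$. Given $Z^{(1)}$, such an index has $P_j\le e^{-3L/2}$ with probability tending to one uniformly. Hence $\Pi(3/2)\ge F(1/\eta)-16\eta^2-o(1)$, and Lemma 4 applies. ∎

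### A.6 Proof of Theorem 4

(i) Condition 2 implies $\sum_k|R_{jk}|\le M$. Given $(c,\zeta_{-j})$, the odds of $\zeta_j=1$ are
$$\exp\Big(\tfrac12\Gamma_{jj}+\sum_{k\ne j}\Gamma_{jk}\zeta_k-h_j\Big)\le e^{-a}.$$
Also $\mathbb E|c_k-\mu_k|\le\sqrt{1+a^2}=o(\sqrt L)$. Uniformly in $j$, it follows that
$$\mathbb E\sum_k|R_{jk}|\,|c_k-\mu_k|=o(\sqrt L),\qquad \mathbb E\sum_k|R_{jk}c_k|\,\zeta_k=O(e^{-a}\sqrt L)=o(\sqrt L).$$
Thus $c_j$ and $W_j$ both equal $\mu_j+o_p(\sqrt L)$. Since $v\to1$ and $\max_k|\mu_k|=O(\sqrt L)$,
$$c_jW_j/v-h_j=\tfrac12\mu_j^2-\sum_{k\ne j}(\mu_jR_{jk}\mu_k)_++o_p(L),$$
uniformly in $j$. With probability at least $1-e^{-a}$ we have $\zeta_j=0$, and then $-\log P_j$ is at least the left side. Apply Lemma 4 with $\epsilon/2$.

(ii) Use Theorem 1 with $T=\{j\}$ and $g=\mu_jR_{\cdot j}$, so that $\|g\|_*=|\mu_j|$. If $\mu_j^2/2<(1-\epsilon)L$, then $\mathbb P(P_j\le e^{-(1-\epsilon/2)L})\to0$ uniformly. Apply Lemma 4.

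(iii) Let $\omega_j=\sum_{k\ne j}(\gamma_jR_{jk}\gamma_k)_+$. The quantity thresholded in (i) equals $rL(1-2\omega_j)$. If $\omega\to0$, Markov's inequality and part (i) with $1+\epsilon<r$ give $\Psi\to1$.

Otherwise, $\omega\ge\omega_0>0$ along a subsequence. Choose $\rho\in(0,1)$ with $M\rho^{1-q}\le\omega_0/2$. Entries of $R$ smaller than $\rho$ in absolute value contribute at most $\omega_0/2$ to $\omega$. Hence at least $\omega_0s/2$ ordered pairs $j\ne k$ have $\gamma_jR_{jk}\gamma_k\ge\rho$. Each index belongs to at most $2M/\rho$ of these pairs.

Choose $r>1$ and $\epsilon>0$ with $r<(1-\epsilon)(1+\rho)$. For such a pair $T=\{j,k\}$, the vector $g=R_{\cdot T}R_{TT}^{-1}\mu_T$ has $T\subseteq J(g)$ and $\|g\|_*^2\le4rL/(1+\rho)$. By Theorem 1, the probability that both $P_j$ and $P_k$ are at most $e^{-(1-\epsilon)L}$ tends to zero uniformly. Summing over the pairs,
$$(2M/\rho)\,s\,\{1-\Pi(1-\epsilon)\}\ge\{1-o(1)\}\,\omega_0s/2 .$$
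By Lemma 4, $\Psi$ stays bounded away from one along the subsequence. ∎

### A.7 Proof of Theorem 5

(i) Here $\xi=R^{-1}Z=\Lambda X^\top y/|y|_2$. The law of $(X,y)$ is absolutely continuous with respect to the product of its marginals, under which $\xi\sim N(0,R^{-1})$. So $\xi$ has a Lebesgue density.

Suppose that $y$ is conditionally independent of $X_j$ given $X_{-j}$. Gaussian regression of $X_j$ on $X_{-j}$ gives
$$\xi_j\mid(X_{-j},y)\sim N\Big(-\sum_{k\ne j}R_{jk}\xi_k,\ 1\Big).$$
This is the law of $\xi_j$ given $\xi_{-j}$ in model (2) with $\mu=0$. The conditional law of $P$ given $\xi_{-j}$ is therefore the same in the two models, and Lemma 2 proves the claim.

(ii) Put $\tau^2=\sigma^2+\beta^\top\Sigma\beta$. Gaussian conditioning gives
$$Z\mid y\sim N\big(\kappa\mu,\ R-\tau^{-2}\Lambda^{-1}\beta\beta^\top\Lambda^{-1}\big),\qquad \kappa=\frac{\sigma|y|_2}{\sqrt n\,\tau^2}\to1\ \text{in probability}.$$
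After multiplication of $Z$ by $R^{-1/2}$, the covariance differs from the identity in one eigenvalue, which is $\sigma^2/\tau^2\to1$. The conditional law of $Z$ is thus within $o(1)$ of $N(\kappa\mu,R)$ in total variation.

Apply Theorem 4(i) at $\kappa\mu$ with $\epsilon/2$. Apply Theorem 3(ii) at $\kappa\mu$ with any $\eta'\in(\eta,1/A)$, and then let $\eta'\downarrow\eta$. This gives the stated guarantees at $\mu$.

(iii) For $\theta\in\mathbb R^S$, let
$$\beta(\theta)=\beta+\frac\sigma{\sqrt n}\Lambda R_{\cdot S}R_{SS}^{-1}(\theta-\mu_S),\qquad V(\theta)=(\theta-\mu_S)^\top R_{SS}^{-1}(\theta-\mu_S).$$
For $j\in S$, we have $\beta_j(\theta)=0$ exactly when $\theta_j=0$. Also $\mathbb E|X\{\beta(\theta)-\beta\}|_2^2=\sigma^2V(\theta)$. Let $\mathcal G$ be the event that
$$|X\{\beta(\theta)-\beta\}|_2^2\le(1+\epsilon)^2\sigma^2V(\theta)\quad\text{for all }\theta .$$
The operator norm of an $n\times s$ standard Gaussian matrix exceeds $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=\epsilon\sqrt n/2$ gives $\mathbb P(\mathcal G^c)\le e^{-\epsilon^2n/8}\le e^{-s-b(T)}$.

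With $E_J$ as in Section A.2, define
$$p_J(\theta)=\tfrac12\Big\{\mathbb P_{\beta(\theta)}(E_J\cap\mathcal G)+|J|\,e^{b(J)}\,\mathbb P(\mathcal G^c)\Big\}\le1 .$$
Suppose first that $\mathbb P_\beta(E_\emptyset\cap\mathcal G)>0$, so that these functions are positive. We check the hypotheses of Lemma 1 in $\mathbb R^S$, for the matrix $R_{SS}/(1+\epsilon)^2$.

On $\mathcal G$, the likelihood ratio of $\beta(\theta)$ to $\beta$, multiplied by $\exp\{(1+\epsilon)^2V(\theta)/2\}$, is log-convex in $\theta$. Sums and integrals preserve log-convexity, so (a) holds. If $\theta_j=0$, then
$$\mathbb P_{\beta(\theta)}(E_J\cap\mathcal G)\le e^{-b_j}\mathbb P_{\beta(\theta)}(E_{J\cup\{j\}})\le e^{-b_j}\mathbb P_{\beta(\theta)}(E_{J\cup\{j\}}\cap\mathcal G)+e^{b(J)}\mathbb P(\mathcal G^c),$$
which gives (b).

Since $g_S^\top R_{SS}^{-1}g_S\le\|g\|_*^2$, the argument of Section A.2 yields
$$\mathbb P_\beta(E_\emptyset\cap\mathcal G)\le2\exp\Big\{-\tfrac12\big(\sqrt{2b(T)}-(1+\epsilon)\|g\|_*\big)_+^2\Big\}.$$
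This is trivial if the left side is zero. The probability $\mathbb P(\mathcal G^c)\le e^{-b(T)}$ is at most the same exponential, which proves the inequality.

The proofs of the upper bounds in Theorems 3 and 4 use only Lemma 4 and inequality (4) with $T\subseteq S$ and $b(T)\le sL$. When $sL=o(n)$, we may take $\epsilon$ arbitrarily small. The factor $3$ is negligible in those proofs. The factor $1+\epsilon$ is absorbed by the slack in (S.6) and by the strict inequalities in Section A.6. ∎

## B Proofs of Lemmas 1–5

### B.1 Proof of Lemma 1

Let $u$ be a subgradient of $f_\emptyset$ at $\mu$. We choose the moves so that each position $(J,x)$ satisfies
$$f_J(\theta)\ge A_{J,x}(\theta):=-\ell+b(J)+u^\top(\theta-\mu)-x^\top\theta\quad\text{for all }\theta .\tag{S.7}$$
This holds initially. Suppose it holds at $(J,x)$ and the opponent names $j$. The function
$$\phi(t)=\inf_{\theta:\ \theta_j=t}\big\{f_{J\cup\{j\}}(\theta)-A_{J,x}(\theta)-b_j\big\}$$
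is convex and nowhere $+\infty$. By (b) and (S.7), $\phi(0)\ge0$, so $\phi$ is finite everywhere. Choose $x_j$ so that $-x_j$ is a subgradient of $\phi$ at $0$. Then $\phi(t)\ge-x_jt$, which is (S.7) at the new position.

Since $p_J\le1$, we have $A_{J,x}(\theta)\le\|\theta-\mu\|_*^2/2$. Taking $\theta=\mu+R(u-x)$ gives (S.1). ∎

### B.2 Proof of Lemma 2

The likelihood ratio of $\mu$ to $0$ is $\exp(\mu^\top\xi-\|\mu\|_*^2/2)$. For index $j$, Definition 1 therefore says that
$$\mathbb E_0\Big[\Big\{f(P_j)-\int_0^1f\Big\}\,h(P_{-j})\,\exp(\mu_{-j}^\top\xi_{-j})\Big]=0$$
for all bounded measurable $f,h$ and all $\mu_{-j}$. By uniqueness of Laplace transforms, this holds if and only if $\{f(P_j)-\int_0^1f\}h(P_{-j})$ has conditional mean zero given $\xi_{-j}$ for all such $f,h$. That is the stated condition. ∎

### B.3 Proof of Lemma 3

We use induction on $|K|$, taking $\chi=0$ when $K=\emptyset$. Fix $j\in K$, put $K'=K\setminus\{j\}$, and let $\chi'$ solve the problem for $K'$. The measure $m=m_j-\pi_j\chi'$ is supported on $\pi_jO$. For $k\in K'$, it has $\pi_km=\pi_km_j-\pi_jm_k=0$. It suffices to find $\tilde m$ on $O$ with $\pi_j\tilde m=m$ and $\pi_k\tilde m=0$ for $k\in K'$, since we can then take $\chi=\chi'+\tilde m$.

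We may treat each value of the coordinates outside $K'$ separately, and so regard $m$ as a measure on $\mathbb R^{K'}$. If $K'=\emptyset$, translate the single atom into $O$ along coordinate $j$.

Otherwise, let $C$ be the convex hull of the support of $m$, and put
$$H(z)=m\{x:x_k\le z_k\text{ for all }k\in K'\}.$$
Because each $\pi_km$ vanishes, replacing any of the conditions $x_k\le z_k$ by $x_k>z_k$ only changes the sign of this mass. If $z\notin C$, a separating hyperplane shows that one of the resulting orthants misses $C$. Hence $H=0$ outside $C$.

Take a fine rectangular grid whose nodes include the atoms of $m$. The function $H$ is constant on each cell $\prod_k[z_k,z_k')$. The indicator of this cell is the distribution function of $\bigotimes_k(\delta_{z_k}-\delta_{z_k'})$. So $m$ is a finite linear combination of these product measures, over cells whose closures lie in $C$. Each product measure is annihilated by every $\pi_k$ with $k\in K'$.

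By convexity, the compact set $C$ lies in $\pi_jO$. It is therefore covered by the open sets $\{z:z+t\mathbf e_j\in O\}$, $t\in\mathbb R$, where $\mathbf e_j$ is the $j$th unit vector. For a fine enough grid, each closed cell in $C$ lies in one of these sets. Translating each product measure by the corresponding $t\mathbf e_j$ gives $\tilde m$. ∎

### B.4 Proof of Lemma 4

Let $N$ count the signals with $P_j\le e^{-(1+\epsilon)L}=e^{-\epsilon L}s/d$. If $N\ge e^{-\epsilon L}s/\alpha$, BH rejects all of them. The number of true rejections is thus always at least $N-e^{-\epsilon L}s/\alpha$, which proves the lower bound.

Put $k_0=se^{\epsilon L}$. If BH makes fewer than $k_0$ rejections, every rejected $p$-value is at most $e^{-(1-\epsilon)L}$. If it makes $k\ge k_0$ rejections, then for large $L$ at least $k-s\ge(1+\alpha)k/2$ null $p$-values are at most $\alpha k/d$. This count is binomial with mean at most $\alpha k$. Chernoff's inequality bounds the probability by $e^{-c_\alpha k}$, with $c_\alpha>0$. The sum over $k\ge k_0$ tends to zero. ∎

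### B.5 Proof of Lemma 5

The matrix $G=\Delta(B)^{-1}$ is the unique maximizer of $\sum_j\log G_{jj}$ over positive diagonal $G\preceq R_{BB}^{-1}$. This program is strictly feasible. It therefore has a Lagrange multiplier $Y\succeq0$ with $Y_{jj}=1/G_{jj}$ and $\operatorname{tr}\{Y(R_{BB}^{-1}-G)\}=0$. This proves the first claim.

Let $G'$ be diagonal, with entries $1/\Delta_j(S)$ on $B\cap S$ and zero on $B\setminus S$. Since $\Delta(S)\succeq R_{SS}$, we have $G'^{1/2}R_{BB}G'^{1/2}\preceq I$, which is equivalent to $G'\preceq R_{BB}^{-1}$. Hence
$$\sum_{j\in B\cap S}\frac{\Delta_j(B)}{\Delta_j(S)}=\operatorname{tr}(YG')\le\operatorname{tr}(YR_{BB}^{-1})=|B| .\qquad∎$$
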